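# The Exact Worst-Case Voltage Ambiguity of Lossy Multimachine Power Systems Without Rotor Angle Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many different voltage evolutions can produce the same record of active powers, reactive powers and excitation voltages. We consider $n$ flux-decay generators and a symmetric admittance matrix with arbitrary losses. The excitation is nonnegative, and the voltages are bounded and bounded away from zero. Trajectories whose voltages and speeds converge to each other are counted once. We prove that the largest possible number is exactly $\binom{n}{\lfloor n/2\rfloor}$. It is attained by equilibria, not necessarily stable, of identical machines feeding a passive load. For $n=6r+1$, another passive network has $2^r$ exponentially stable equilibria with the same record. The upper bound rests on an extension of the Erdős–Littlewood–Offord theorem for exact sums. If each diagonal entry of a complex symmetric matrix may take two values, then at most $\binom{n}{\lfloor n/2\rfloor}$ of the $2^n$ choices admit a null vector without zero entries. We prove this using the Hodge theory of a quartic hypersurface.

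## 1. Introduction

Dynamic state estimation is used to follow the internal variables of generators during transients, see (Zhao et al., 2019). Its success depends on the available sensors, since no algorithm can separate two trajectories that produce the same data.

Bobtsov et al. (2020a) proposed an observer for the voltages and speeds of the lossy multimachine flux-decay model. It uses the active power, reactive power, excitation voltage and rotor angle of every generator. Those authors note that the angles are unlikely to be available centrally, and that the problem is much harder without them. The designs in (Lorenz-Meyer et al., 2020; Bobtsov et al., 2020b) use terminal phasor measurements instead. Rank tests for observability are given in (Kandivalasa and Netto, 2026), and angles are recovered from powers and voltage magnitudes in (Guzel et al., 2026).

We ask a quantitative question: *if the angles are removed from the sensors of Bobtsov et al. (2020a), how many voltage trajectories remain consistent with the data?* We know of no earlier bound on this number. Load-flow bounds, such as that of Baillieul and Byrnes (1982), count isolated solutions of static equations. Here the trajectories need not approach equilibria.

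Write $\beta_m:=\binom{m}{\lfloor m/2\rfloor}$. The results below assume a reciprocal network, nonnegative excitation, and voltages that stay in a compact subset of $(0,\infty)$.

1. A record is consistent with at most $\beta_n$ asymptotically different evolutions of the voltages and speeds. If all but $k$ of the voltages are also measured, the bound is $\beta_k$.
2. The bound is attained by a passive lossy network for every $n$ and $k$. It fails without reciprocity.
3. Exponentially many of the indistinguishable states can be stable.

An elementary argument gives the bound $2^n$. The sharp value requires a new result on symmetric matrices, Proposition 1. It contains the theorem of Erdős (1945) and Kleitman (1965) that at most $\beta_n$ subsets of $n$ nonzero complex numbers have the same sum. The nonlinear extensions of that theorem known to us do not apply. That of Aizenman et al. (2009) needs monotonicity. The optimal-order bounds for polynomials in (Grebennikov, 2026) are trivial for our determinant, which has degree $n$.

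The idea behind our proof is due to Varchenko (1983), who bounded the number of isolated singular points of a hypersurface by Hodge-theoretic invariants, see also (Steenbrink, 1985). We need a version that respects a group action and allows non-isolated singularities, and we prove it directly.

Section 2 formulates the problem and Section 3 proves the upper bound. Section 4 contains the examples, and Section 5 concludes.

## 2. System Model and Problem Formulation

Let $j:=\sqrt{-1}$, $\bar n:=\{1,\dots,n\}$ and $n\ge2$. Machine $i$ has rotor angle $\delta_i$, speed deviation $\omega_i$, internal voltage $E_i>0$ and phasor $V_i:=E_ie^{j\delta_i}$. The flux-decay model is

$$
\begin{aligned}
\dot\delta_i&=\omega_i,\\
\dot\omega_i&=-D_i\omega_i+d_i(P_{mi}-P_{ei}),\\
\tau_i\dot E_i&=-E_i-c_i\,Q_{ei}/E_i+v_i,\\
P_{ei}+jQ_{ei}&=V_i\,\overline{(YV)_i},
\end{aligned}\tag{1}
$$

where $D_i,d_i,\tau_i,c_i,P_{mi}$ are positive constants. The Kron-reduced admittance matrix $Y\in\mathbb C^{n\times n}$ is *reciprocal*, that is, $Y=Y^\top$. It is *passive* if $\operatorname{Re}Y\succeq0$. Passivity is not needed for the upper bound.

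These are equations (1)–(3) of Bobtsov et al. (2020a). In their notation $c_i=x_{di}-x'_{di}$ and $v_i=E_{fi}+\nu_i$. Our matrix has diagonal entries $G_{mii}+jB_{mii}$ and off-diagonal entries $jY_{il}e^{-j\alpha_{il}}$.

**Assumption 1.** The excitation voltages $v_i$ are piecewise continuous and nonnegative. The *record* of a trajectory consists of $P_e$, $Q_e$ and $v$ on $[0,\infty)$, together with $E_i$ for all $i$ outside a fixed set of $k\le n$ machines.

**Assumption 2.** Along each trajectory considered, every $E_i$ stays in a compact subset of $(0,\infty)$.

The case $k=n$ is the one without any voltage sensor. Two trajectories are *equivalent* if $E-E'\to0$ and $\omega-\omega'\to0$ as $t\to\infty$. The *ambiguity* of a record is the number of equivalence classes of trajectories that produce it. An observer driven by that record can converge along at most one class.

**Problem Formulation.** Find the largest ambiguity, over all systems (1) and all records verifying Assumptions 1 and 2.

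## 3. Main Result

We first show that each machine has at most two asymptotic voltage branches. Reciprocity then restricts the possible combinations of branches, and we count these by geometric means.

### 3.1 A scalar description of the voltage dynamics

Define $\lambda_i:=(P_{ei}-jQ_{ei})/E_i^2$, so that $YV=\operatorname{diag}(\lambda)V$. Since $V^\top YV'=V'^\top YV$, any two states satisfy

$$
\sum_i(\lambda_i-\lambda_i')\,V_iV_i'=0. \tag{2}
$$

Part (ii) of the next lemma is a form of the attractor–repeller structure of concave scalar equations, see (Longo et al., 2023).

**Lemma 1.** *Consider finitely many trajectories with the same record, verifying Assumptions 1 and 2, and fix a machine $i$.*

*(i) Any two of them satisfy $\omega_i-\omega_i'\to0$.*

*(ii) The relation $E_i-E_i'\to0$ splits them into at most two classes, called the branches at $i$.*

*(iii) $E_i-E_i'\to0$ if and only if $\lambda_i-\lambda_i'\to0$.*

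*Proof.* We drop the index $i$. The difference of the speeds solves $\dot{\tilde\omega}=-D\tilde\omega$, which gives (i).

All the voltages solve the same scalar equation, so the distinct ones are ordered. Any two satisfy

$$
\tau\frac{d}{dt}(E^2-E'^2)=-2(E^2-E'^2)+2v(E-E'). \tag{3}
$$

For three solutions $A<B<C$, the ratio $\rho:=(C^2-B^2)/(B^2-A^2)$ therefore obeys

$$
\tau\,\frac{\dot\rho}{\rho}=-\frac{2v\,(C-A)}{(A+B)(B+C)}.
$$

If $\int_0^\infty v(C-A)\,dt=\infty$, then $\rho\to0$, and so $C-B\to0$. Otherwise (3), written for $C$ and $A$, is a stable filter with an integrable input, and $C-A\to0$. Hence all solutions other than the lowest converge to each other, proving (ii).

The forward implication in (iii) holds because $P_e$, $Q_e$ and $1/E$ are bounded. The converse follows from

$$
\tau\frac{d}{dt}(E-E')=-(E-E')+\frac{c\,EE'}{E+E'}\operatorname{Im}(\lambda-\lambda').\qquad\square
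$$

### 3.2 Reciprocal families and symmetric matrices

A family $\mathcal S$ of subsets of $\bar m$ is *reciprocal* if there are vectors $z^S\in(\mathbb C\setminus\{0\})^m$, $S\in\mathcal S$, such that

$$
\sum_{i\in S\setminus T}z_i^Sz_i^T=\sum_{i\in T\setminus S}z_i^Sz_i^T\qquad\text{for all }S,T\in\mathcal S. \tag{4}
$$

Given a symmetric $M\in\mathbb C^{m\times m}$, a vector $x$ is *of type $S$* if its support is $S$ and the support of $Mx$ is $\bar m\setminus S$. Let $\mathcal S(M)$ be the family of the types that occur. For $m\ge1$ it does not contain the empty set. We write $M[S]$ for a principal submatrix, and extend vectors of $\mathbb C^S$ by zeros.

**Lemma 2.** *For every reciprocal family $\mathcal S$ there is a symmetric $M$ with $|\mathcal S|\le|\mathcal S(M)|$.*

*Proof.* Split $z^S=x^S+y^S$ into its parts on $S$ and off $S$. By (4), the pairs $(x^S,y^S)$ span an isotropic subspace for the symplectic form $x^\top y'-y^\top x'$. Extend it to a Lagrangian subspace $\mathcal L$.

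We now choose coordinates as in (Arnold, 1989, §41). Let $W$ be the projection of $\mathcal L$ to the $x$-space. Choose $K\subset\bar m$ so that the $x_i$, $i\notin K$, are coordinates on $W$. Suppose that $(x,y)\in\mathcal L$ has $x_i=0$ off $K$ and $y_i=0$ on $K$. Then $x=0$, so $y$ annihilates $W$, and hence $y=0$.

Consequently, after the symplectic substitution $(x_i,y_i)\mapsto(y_i,-x_i)$ for $i\in K$, the subspace $\mathcal L$ is a graph $y=Mx$. The matrix $M$ is symmetric because $\mathcal L$ is Lagrangian. Each $S\in\mathcal S$ yields a vector of type $S\triangle K$. $\square$

The kernels of the matrices $M[S]$ may have any dimension. The following perturbation singles out one direction in each of them.

**Lemma 3.** *There are symmetric matrices $M_\epsilon\to M$, as $\epsilon\downarrow0$, whose principal submatrices are all invertible for small $\epsilon$, with the following property. For every $S\in\mathcal S(M)$,*

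$$
\epsilon^{r}M_\epsilon[S]^{-1}\to uu^\top, \tag{5}
$$

*where $r:=\dim\ker M[S]\ge1$ and $u$ is of type $S$.*

*Proof.* Put $M_\epsilon:=M+\sum_{a=1}^m\epsilon^a\ell_a\ell_a^\top$, with generic $\ell_a\in\mathbb C^m$. Fix a nonempty $S$ and let $r:=\dim\ker M[S]$. By genericity, this kernel has a basis $u_1,\dots,u_r$ with $\ell_a^\top u_b=\delta_{ab}$ for $a,b\le r$.

If $S\in\mathcal S(M)$, the vectors of type $S$ form a nonempty Zariski-open subset of the kernel, so generically $u_r$ is one of them. Only finitely many conditions are imposed on the $\ell_a$, and they can be met simultaneously.

Complete the $u_b$ to a basis of $\mathbb C^S$. Let $T_\epsilon$ have this basis as its columns, with $u_b$ replaced by $\epsilon^{-b/2}u_b$ for $b\le r$. Then $\epsilon^{a/2}T_\epsilon^\top\ell_a$ tends to the unit vector $e_a$ if $a\le r$, and to $0$ otherwise. Hence

$$
T_\epsilon^\top M_\epsilon[S]T_\epsilon\to I_r\oplus M',
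$$

where $M'$ is the restriction of the form $M[S]$ to a complement of its kernel. Since $M'$ is invertible, so is $M_\epsilon[S]$ for small $\epsilon$.

If $r\ge1$, all columns of $\epsilon^{r/2}T_\epsilon$ tend to zero except the $r$-th, which equals $u_r$. Inverting the last display gives (5) with $u=u_r$. $\square$

### 3.3 Independence of vanishing cycles

Homology and cohomology have complex coefficients. For $p\ge1$ and $\nu\in\{2,4\}$, define

$$
g(\xi):=1+\xi_0^{\nu}+\xi_1^2+\dots+\xi_{2p}^2,\qquad U:=\{g=0\}\subset\mathbb C^{2p+1}.
$$

We use four classical facts.

**(F1)** The space $H_{2p}(U)\cong H_c^{2p}(U)$ has dimension $\nu-1$. Its intersection form is, up to sign, that of the root lattice $A_{\nu-1}$, so it is nondegenerate. For $i\ge1$, the flip $\xi_i\mapsto-\xi_i$ acts as $-1$. The $(-1)$-eigenspace of the flip of $\xi_0$ has dimension $\nu/2$. This is Pham's description of $U$ as a join of sets of roots of unity, see (Dimca, 1992, Ch. 3).

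**(F2)** On a compact Kähler manifold of dimension $2p$, the type components of a harmonic form are harmonic. The harmonic representative of a primitive $(p,p)$-class is pointwise primitive. A primitive $(p,p)$-form satisfies $*\eta=(-1)^p\eta$. See (Voisin, 2002, Ch. 6).

**(F3)** The compactly supported cohomology of an algebraic variety carries a mixed Hodge structure. It is compatible with open inclusions and with restriction to closed subvarieties (Deligne, 1974).

**(F4)** Let $X=\{f=0\}\subset\mathbb P^{N-1}$ be a smooth quartic, with $N=2p+2$. The map $A\mapsto\operatorname{Res}(A\Omega/f^{p+1})$ identifies the degree-$N$ part of $\mathbb C[w]/(\partial_1f,\dots,\partial_Nf)$ with the primitive part of $H^{p,p}(X)$. Here $\Omega$ is the contraction of $dw_1\wedge\dots\wedge dw_N$ with the Euler field (Griffiths, 1969).

Consider smooth hypersurfaces $X_\epsilon\subset\mathbb P^{2p+1}$. We say that they *contain a small copy of $U$ at a point $q$* if there are fixed holomorphic coordinates $\theta$ centred at $q$, and invertible substitutions

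$$
\theta=\theta_\epsilon+L_\epsilon\xi,\qquad \theta_\epsilon\to0,\quad L_\epsilon\to0,
$$

in which $X_\epsilon$ has a holomorphic equation $g_\epsilon(\xi)=0$ with $g_\epsilon\to g$ uniformly on compact sets.

Over any compact part of $U$, a piece of $X_\epsilon$ is then a graph along the Euclidean normals. This graph tends to $U$ in $C^\infty$. Lifting cycles to it defines, for small $\epsilon$, a map $H_{2p}(U)\to H_{2p}(X_\epsilon)\cong H^{2p}(X_\epsilon)$.

**Lemma 4.** *Suppose that the $X_\epsilon$ contain a small copy of $U$ at each point of a finite set $\mathcal Q$. For small $\epsilon$, the composition*

$$
\bigoplus_{q\in\mathcal Q}H_{2p}(U)\longrightarrow H^{2p}(X_\epsilon)\longrightarrow H^{p,p}(X_\epsilon)
$$

*is injective, where the last arrow is the Hodge projection.*

*Proof.* We represent the classes by closed forms with disjoint supports that are almost primitive of type $(p,p)$. Throughout, $\Pi$ is the pointwise orthogonal projection onto primitive $(p,p)$-forms, and all norms are $L^2$ norms.

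*Step 1: classes on the model.* By (Hironaka, 1964), there is a smooth projective compactification of $\mathbb C^{2p+1}$ in which the closure $\bar U$ is smooth and $\bar U\setminus U$ is a divisor with simple normal crossings. Fix a Kähler form on the compactification. On $\mathbb C^{2p+1}$ it equals $j\partial\bar\partial\psi$ for some smooth function $\psi$.

The map $H^{2p}_c(U)\to H^{2p}(\bar U)$ is injective by (F1). Its image is primitive, because the Kähler form is exact on $U$.

To find the type of the image, put $\xi_a^\pm:=\xi_{2a-1}\pm j\xi_{2a}$, so that $g=1+\xi_0^\nu+\sum_{a=1}^p\xi_a^+\xi_a^-$. The closed subset $\{\xi^+=0\}$ of $U$ consists of $\nu$ copies of $\mathbb C^p$. Its complement is a $\mathbb C^p$-bundle over $\mathbb C^p\setminus\{0\}$, and so has $H_c^{2p}=0$. Thus $H_c^{2p}(U)$ injects into $H_c^{2p}(\mathbb C^p)^{\nu}$. By (F3), it is of type $(p,p)$, and so is its image in $H^{2p}(\bar U)$.

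*Step 2: forms on the model.* Let $\gamma$ be a closed $2p$-form with compact support in $U$, and let $\gamma+d\alpha$ be its harmonic representative on $\bar U$. By Step 1 and (F2), $\Pi$ fixes this representative.

A divisor has real codimension two. Logarithmic cutoffs therefore give functions $\rho_l\in C_c^\infty(U)$ with $0\le\rho_l\le1$, $\rho_l\to1$ pointwise on $U$, and $\|d\rho_l\|\to0$. The forms $\gamma+d(\rho_l\alpha)$ represent the class of $\gamma$ in $H_c^{2p}(U)$, and they converge in $L^2$ to $\gamma+d\alpha$.

Apply this to a basis of $H_c^{2p}(U)$. The harmonic representatives are linearly independent. For large $l$ we thus obtain a space $\mathcal E\cong H_c^{2p}(U)$ of closed, compactly supported forms on which $\|\eta-\Pi\eta\|\le\|\eta\|/10$.

*Step 3: a Kähler metric on $X_\epsilon$.* Take fixed disjoint closed balls around the points $q$, inside the coordinate patches. On each ball the Fubini–Study form is $j\partial\bar\partial\varphi$, where $\varphi(q)=0$ and $\varphi\ge4b>0$ on the boundary.

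For given $\epsilon$, choose $\kappa>0$ so small that $|\kappa\psi(\xi)|<b/2$ on the ball. Replace $\varphi$ by a regularized maximum of $\varphi$ and $2b+\kappa\psi(\xi)$, see (Demailly, 2012, Lemma I.5.18). The new potential is strictly plurisubharmonic and equals $\varphi$ near the boundary. We obtain a Kähler form on $\mathbb P^{2p+1}$ that equals $\kappa j\partial\bar\partial\psi(\xi)$ on the fixed neighbourhood $\{\varphi<b\}$ of $q$. Restrict it to $X_\epsilon$.

Lift $\mathcal E$ to the graph at each $q$, and extend the forms by zero. For small $\epsilon$ their supports lie in $\{\varphi<b\}$. Neither $\Pi$ nor the norm of a middle-degree form depends on $\kappa$. The graphs converge to $U$, and supports at different points are disjoint. Hence, for small $\epsilon$, every form $\eta$ in the direct sum of the lifted spaces is closed and satisfies

$$
\|\eta-\Pi\eta\|\le\|\eta\|/5. \tag{6}
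$$

*Step 4: injectivity.* Write $\eta=h+d\alpha$ on $X_\epsilon$, with $h$ harmonic, and put $\sigma:=\eta-\Pi\eta$. Stokes' theorem gives $\langle*\eta,d\alpha\rangle=0$. Using (F2),

$$
\|d\alpha\|^2=\langle\eta-(-1)^p*\eta,\,d\alpha\rangle=\langle\sigma-(-1)^p*\sigma,\,d\alpha\rangle\le2\|\sigma\|\,\|d\alpha\|.
$$

If the $(p,p)$-component of $h$ vanishes, then $\Pi\eta=\Pi\,d\alpha$, and so $\|\eta\|\le3\|\sigma\|$. With (6), this forces $\eta=0$. The Hodge projection on cohomology does not depend on the Kähler metric, so the lemma follows. $\square$

### 3.4 A bound on reciprocal families

**Proposition 1.** *A reciprocal family of subsets of $\bar m$ has at most $\beta_m$ members.*

*Proof.* By Lemma 2, it suffices to bound $|\mathcal S(M)|$. The case $m\le1$ is clear. If $m=2$ and a singleton is a type, then $M$ has a zero diagonal entry and nonzero off-diagonal entries. It is then invertible, and $\{1,2\}$ is not a type. Hence there are at most two types.

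Let $m\ge3$. Put $(N,\nu):=(m,2)$ if $m$ is even, and $(N,\nu):=(m+1,4)$ if $m$ is odd. Write $N=2p+2$ and $x:=(w_1^2,\dots,w_m^2)^\top$. With $M_\epsilon$ from Lemma 3, define

$$
f_\epsilon(w):=x^\top M_\epsilon x+\big[w_{m+1}^4\big],\qquad X_\epsilon:=\{f_\epsilon=0\}\subset\mathbb P^{N-1}.
$$

Terms in large square brackets are present only for odd $m$. For $i\le m$ we have $\partial_if_\epsilon=4w_i(M_\epsilon x)_i$. All principal submatrices of $M_\epsilon$ are invertible, so $X_\epsilon$ is smooth.

The group $G:=\{\pm1\}^N$ acts on $X_\epsilon$ by changing the signs of the coordinates. Let $\chi$ be the product of the signs, and let $H_\chi$ be the $\chi$-eigenspace in $H^{p,p}(X_\epsilon)$. We compute its dimension, and then bound that dimension from below.

*Step 1: the dimension of $H_\chi$.* The nonprimitive part of $H^{p,p}$ is $G$-invariant, and $\Omega$ transforms by $\chi$. By (F4), $H_\chi$ is therefore the $G$-invariant part of the Jacobian ring in degree $N$.

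The invariant polynomials are the polynomials in $w_1^2,\dots,w_N^2$. The invariant part of the Jacobian ideal is generated by the $w_i\partial_if_\epsilon$. These are $N$ quadratic forms in the $N$ variables $w_i^2$, with no common nontrivial zero. They form a regular sequence, so the quotient has Hilbert series $(1+s)^N$. Thus

$$
\dim H_\chi=\binom{N}{N/2}. \tag{7}
$$

*Step 2: each type gives small copies of $U$.* Fix $S\in\mathcal S(M)$ and $i_0\in S$, and put $S':=S\setminus\{i_0\}$. Define

$$
\mu:=\frac1{(M_\epsilon[S]^{-1})_{i_0i_0}},\qquad x^\epsilon:=\mu\,M_\epsilon[S]^{-1}e_{i_0},\qquad y^\epsilon:=M_\epsilon x^\epsilon .
$$

By (5), $\mu\to0$ and $x^\epsilon\to x^0:=u/u_{i_0}$, which is of type $S$. Hence $y_i^\epsilon$ has a nonzero limit for $i\notin S$. Moreover,

$$
x^\epsilon_{i_0}=1,\qquad y^\epsilon_{S'}=0,\qquad (x^\epsilon)^\top M_\epsilon x^\epsilon=\mu.
$$

Block inversion gives

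$$
\mu M_\epsilon[S]^{-1}=x^\epsilon(x^\epsilon)^\top+\mu\,(M_\epsilon[S']^{-1}\oplus0).
$$

The left side tends to $x^0(x^0)^\top$, so $\mu M_\epsilon[S']^{-1}\to0$. Takagi's factorization writes this symmetric matrix as $RR^\top$ with $R\to0$. Then $R^\top M_\epsilon[S']R=\mu I$.

In the chart $w_{i_0}=1$ there are $2^{|S|-1}$ points $q$ with $x=x^0$ and, for odd $m$, $w_{m+1}=0$. Near each of them, the functions $x_i-x_i^0$ for $i\in S'$, and $w_i$ for $i\notin S$, are holomorphic coordinates. Substitute

$$
x_{S'}=x^\epsilon_{S'}+R\,\xi_{S'},\qquad w_i=\Big(\frac{\mu}{2y_i^\epsilon}\Big)^{1/2}\xi_i\quad(i\in\bar m\setminus S),\qquad \big[w_{m+1}=\mu^{1/4}\xi_{m+1}\big].
$$

Use the same roots at all these points. Expanding the quadratic form around $x^\epsilon$ gives, uniformly on compact sets,

$$
\frac{f_\epsilon}{\mu}=1+\sum_{i\in\bar m\setminus\{i_0\}}\xi_i^2+\big[\xi_{m+1}^4\big]+O(\|R\|+|\mu|).
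$$

After relabelling the variables, the limit is $g$. So the $X_\epsilon$ contain a small copy of $U$ at each $q$. Points belonging to different types have different supports, and are therefore distinct.

*Step 3: counting.* The element $-1\in G$ acts trivially and has $\chi(-1)=1$, since $N$ is even. It is thus enough to consider the signs of the $w_i$ with $i\ne i_0$.

The signs of the $w_i$ with $i\in S'$ permute the points belonging to $S$ simply transitively, and they preserve the coordinates $\xi$. Changing the sign of a $w_i$ with $i\notin S$ fixes these points and flips $\xi_i$. Lifting along Euclidean normals commutes with both actions.

By (F1), there is a subspace of $H_{2p}(U)$ of dimension $\nu/2$ on which every flip acts as $-1$. Lift one of its classes at all the points belonging to $S$, and take the alternating sum. The result transforms by $\chi$.

The Hodge projection commutes with $G$. Lemma 4, applied to the points of all types together, and (7) now give

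$$
\frac\nu2\,|\mathcal S(M)|\le\binom N{N/2}.
$$

For even $m$ this is the claim. For odd $m$ it is also the claim, because $\binom{m+1}{(m+1)/2}=2\beta_m$. $\square$

### 3.5 The number of indistinguishable trajectories

We can now combine the branches of Lemma 1 with the count of Proposition 1.

**Proposition 2.** *Consider the system (1), with any reciprocal $Y$, under Assumptions 1 and 2. Every record has ambiguity at most $\beta_k$.*

*Proof.* Take a finite family of pairwise inequivalent trajectories with the same record. Let $m\le k$ be the number of machines at which two branches occur. We show by induction on $m$ that the family has at most $\beta_m$ members. The case $m=0$ follows from Lemma 1(i).

Let $m\ge1$, and pick a machine with two branches. By Lemma 1(iii), there are times $t_l\to\infty$ along which the values of $\lambda$ on these two branches stay apart. Pass to a subsequence along which $V$ and $\lambda$ converge for every member of the family. By Assumption 2, the limits of the $V_i$ are nonzero. By Lemma 1(iii), the limit of $\lambda_i$ depends only on the branch at $i$.

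Let $J$ be the set of machines at which two different limits $a_i\neq b_i$ occur. It is nonempty by construction. Assign to each trajectory the set $S:=\{i\in J:\lambda_i(t_l)\to b_i\}$. For each set that occurs, select one trajectory and put

$$
z_i^S:=\sqrt{b_i-a_i}\;\lim_{l\to\infty} V_i(t_l),\qquad i\in J,
$$

with one fixed square root for each $i$. The limit of (2) is exactly (4). By Proposition 1, at most $\beta_{|J|}$ sets occur.

Trajectories with the same set $S$ share their branch at every machine of $J$. By induction, and because $\beta_m$ is nondecreasing in $m$, there are at most $\beta_{m-|J|}$ of them. Vandermonde's identity gives $\beta_{|J|}\beta_{m-|J|}\le\beta_m$. $\square$

We add three remarks.

**(R1)** Let $Y\in\mathbb C^{n\times n}$ be symmetric and let $a_i\ne b_i$. At most $\beta_n$ of the $2^n$ matrices $Y-\operatorname{diag}(\lambda)$, $\lambda_i\in\{a_i,b_i\}$, have a null vector without zero entries. Indeed, these null vectors satisfy (2), and so give a reciprocal family as above. When $z^S$ does not depend on $S$, Proposition 1 is the subset-sum theorem of Erdős and Kleitman.

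**(R2)** The network enters the proof only through (2) and the boundedness of the powers. Proposition 2 therefore also holds for bounded, piecewise continuous, symmetric $Y(t)$, which covers line switching.

**(R3)** The bound concerns voltages and speeds. It makes no claim about the rotor angles, and it is a worst case over networks and records.

## 4. Examples

### 4.1 Identical machines feeding a common load

Star networks are known to encode subset sums, see (Lehmann et al., 2016). They also attain our bound.

**Proposition 3.** *For every $n\ge2$ and $k\le n$ there is a passive, lossy, reciprocal network of identical machines, with constant positive excitation, that has $\beta_k$ pairwise inequivalent equilibria with the same record.*

*Proof.* Put $s:=(4+3j)/5$. Connect each machine to a common bus through the impedance $z:=s^2=(7+24j)/25$. Take

$$
c_i=5/3,\qquad v_i=41/20,\qquad P_{mi}=4/5 .
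$$

Among the $k$ machines without a voltage sensor, select any $\lfloor k/2\rfloor$ and give them $E_i=4/5$. Give all other machines $E_i=5/4$. For both values, $|E_i-s/E_i|^2=241/400$. Let $V_0:=\sqrt{241}/20$ be the voltage of the common bus, and put

$$
V_i:=\frac{V_0}{1-s/E_i^2}.
$$

Then $|V_i|=E_i$. The current $I_i=(V_i-V_0)/z$ equals $\bar sV_i/E_i^2$, so $P_{ei}+jQ_{ei}=s$ at every machine. Also $E_i+c_iQ_{ei}/E_i=E_i+1/E_i=v_i$. With $\omega=0$, all the machine equations are in equilibrium.

Kirchhoff's current law holds at the common bus if its load admittance is

$$
Y_L=\sum_{i=1}^n\frac{\bar s}{E_i^2-s}.
$$

This number does not depend on the selection. The real part of each term has the sign of $\tfrac45E_i^2-\tfrac7{25}$, which is positive. The reduced matrix

$$
Y=z^{-1}\big(I-\mathbf 1\mathbf 1^\top/(n+zY_L)\big)
$$

is therefore passive and symmetric. The $\beta_k$ selections give different voltage vectors with the same record. $\square$

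Reciprocity cannot be dropped. Take $k=n$, $Y_{ii}=1/z$ for all $i$, $Y_{i1}=-1/z$ for $i>1$, and all other entries zero. Choose $P_{m1}$ and $v_1$ so that machine 1 rests at $V_1=V_0$. The other machines then choose between $4/5$ and $5/4$ independently. This gives $2^{n-1}$ equilibria with the same record, which exceeds $\beta_n$ for $n\ge3$.

### 4.2 Indistinguishable stable equilibria

Proposition 3 makes no claim of stability. The next example shows that restricting attention to stable equilibria does not remove the exponential ambiguity. It starts from the stable circulating flows of ring networks, see (Delabays et al., 2016).

**Proposition 4.** *Let $r\ge1$ and $k=n=6r+1$. There is a connected, passive, lossy, reciprocal network, with constant positive excitation, that has $2^r$ pairwise inequivalent equilibria with the same record. Each is locally exponentially stable modulo a common rotation of the angles.*

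*Proof.* We take $D_i=\tau_i=1$ and measure all angles relative to one machine, called the hub.

*Step 1: large machines.* Form $r$ pentagons that share only the hub, with lines of admittance $-j$. Let these machines have $d_i=1$, a common $c_i=c$ and, for the moment, $P_{mi}=0$.

With $\zeta:=e^{2\pi j/5}$, give each pentagon the phasors $1,\zeta^{\sigma},\dots,\zeta^{4\sigma}$, starting at the hub. The sign $\sigma=\pm1$ is chosen separately for each pentagon. All $2^r$ states have $P_e=0$ and the same $Q_e>0$, so they are equilibria for $v_i=1+cQ_{ei}$.

The dynamics are $\dot\omega=-\omega-\nabla_\delta H$ and $\dot E=-c\nabla_EH$, where

$$
H=\tfrac12\sum_{\text{lines}}|V_i-V_l|^2+\sum_i\frac{(E_i-v_i)^2}{2c}.
$$

The angle block of the Hessian of $H$ is a graph Laplacian with weights $\cos(2\pi/5)>0$. For small $c$, the full Hessian is therefore positive definite modulo rotation. Apply LaSalle's principle to the linearization, using the quadratic part of $H+|\omega|^2/2$. This shows that the Jacobian is Hurwitz. Fix such a $c$.

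*Step 2: small machines.* To each pentagon add two machines, one for each neighbour of the hub. Join each to the hub by the admittance $-j\varepsilon$, and to its neighbour by $\varepsilon y$, where $y:=\gamma-j$ and $\varepsilon,\gamma>0$.

Suppose the neighbour has the phasor $\zeta^{\pm1}$. The small machine injects the power $\varepsilon(\gamma+j)$ exactly when its phasor $V$ satisfies

$$
\big(y-j-y/|V|^2\big)V=y\zeta^{\pm1}-j. \tag{8}
$$

At $\gamma=0$, taking moduli gives $2E-1/E=2\cos(\pi/5)$ on the range $E>1/\sqrt2$. This equation has a simple root. Hence (8) has solutions $V_\pm$ that depend continuously on small $\gamma$. Their moduli $E_\pm$ differ for $\gamma>0$, because

$$
|y\zeta^{\pm1}-j|^2=2+\gamma^2+2\cos\tfrac{2\pi}5\mp2\gamma\sin\tfrac{2\pi}5 .
$$

Give the small machines the parameters

$$
c_i=E_+E_-/\varepsilon,\qquad d_i=1/\varepsilon,\qquad v_i=E_++E_-,\qquad P_{mi}=\varepsilon\gamma .
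$$

Their equations do not involve $\varepsilon$, and they are in equilibrium at $V_\pm$.

Freeze the large machines and let $\gamma=0$. A small machine is then joined by a lossless line to the source $(1+\zeta^{\pm1})/2$, at zero load angle. Its linearization splits into a damped oscillator and a stable first-order equation. The Jacobian thus remains Hurwitz for small $\gamma>0$. Fix such a $\gamma$.

*Step 3: matching the records.* Add the admittance $\varepsilon\kappa$ to both lines of each pentagon at the hub, where

$$
\kappa:=\frac{y\,(V_+\zeta^{-1}-V_-\zeta)}{\zeta-\zeta^{-1}}.
$$

At a neighbour with phasor $\zeta^{\pm1}$, the new lines add to $P_e-jQ_e$ the amount

$$
\varepsilon\big(y(1-V_\pm\zeta^{\mp1})+\kappa(1-\zeta^{\mp1})\big).
$$

By the choice of $\kappa$, this is the same for both signs. The power of the hub is independent of the signs by symmetry.

Finally, add a shunt conductance $\varepsilon\Gamma$ at each large machine. For a large fixed $\Gamma$, the network is passive and these machines have $P_{ei}>0$. Adjust their $P_{mi}$ and $v_i$ by $O(\varepsilon)$ to restore equilibrium.

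The $2^r$ states are now equilibria with the same record. They are inequivalent, because changing a sign $\sigma$ exchanges $E_+$ and $E_-$. As $\varepsilon\to0$, each Jacobian tends to a block triangular matrix whose diagonal blocks are the Hurwitz matrices of Steps 1 and 2. All are therefore Hurwitz for small $\varepsilon$. $\square$

## 5. Concluding Remarks and Future Research

Under Assumptions 1 and 2, the worst-case ambiguity of a reciprocal flux-decay network is exactly $\beta_k$. Without voltage sensors, the record can thus leave

$$
\log_2\beta_n=n-\tfrac12\log_2n+O(1)
$$

bits undetermined, and never more. Measuring $n-1$ of the internal voltages always removes the ambiguity. For some networks, no smaller number suffices.

Some questions remain open.

- For $n=6r+1$, the largest number of inequivalent stable equilibria with one record lies between $2^r$ and $\beta_n$. We do not know its growth rate.
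- Proposition 2 concerns exact data. A version for noisy records would need a quantitative form of Proposition 1.
- Higher-order generator models have no scalar voltage equation, so Lemma 1 would have to be replaced.
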